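\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\z}{\bb{z}}
\newcommand{\x}{\bb{x}}
\newcommand{\y}{\bb{y}}
\newcommand{\w}{\bb{w}}
\newcommand{\e}{\bb{e}}
\newcommand{\W}{\bb{W}}
\newcommand{\A}{\bb{A}}
\newcommand{\B}{\bb{B}}
\newcommand{\F}{\bb{F}}
\newcommand{\Q}{\bb{Q}}
\newcommand{\M}{\bb{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hz}{\hat{\z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\subspark}{sub-spark}
\DeclareMathOperator{\subrank}{sub-rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Must a Deep Generative Model Expand\\ to be Stably Inverted?}
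\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aberdam, Simon and Elad gave conditions under which a $\relu$ generator with non-random weights determines its latent vector. Their conditions ask for the number of active neurons to grow from layer to layer, typically by a factor of two, and they exclude only competing solutions that are themselves sparse. We replace them with a single singular value of a Jacobian at the true signal. Let the first layer be slightly perturbed at random, and let all other layers be arbitrary. We prove that this local quantity then separates the signal from every other latent vector, with an explicit constant that is polynomial in the widths for a fixed depth and a large enough rank. For latent dimension $n_0$, rank $n_0+1$ suffices for a given signal and rank $2n_0$ suffices for all signals at once, with no expansion. Both thresholds are optimal, and the dependence on depth is nearly so. For unperturbed weights, we give a sharp extension of the original theorem.
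\end{abstract}

\section{Introduction}

A deep generative model is a neural network $G:\R^{n_0}\to\R^n$ that turns a short latent vector into a signal. Using it as a prior, for example in compressed sensing \cite{bora}, requires going in the opposite direction. Given $\y\approx G(\z^*)$, one estimates $\z^*$ by solving
\begin{equation}\label{eq:inverse}
    \min_{\z}\ \norm{G(\z)-\y}_2 .
\end{equation}

Is the solution unique, and does it stay near $\z^*$ under noise? For non-random weights, Aberdam, Simon and Elad \cite{ase} answer these questions by treating each layer as a sparse coding problem. Their uniqueness theorem bounds the number of active neurons in each layer by half of a spark of the next weight matrix. In its form for random weights, it requires this number to double at each of the $L$ hidden layers, so that $n\ge 2^Ln_0$. Its conclusion is uniqueness among the latent vectors that obey the same bounds. Their stability theorem needs a more restrictive coherence condition.

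Expansion is the price of recovering each hidden layer as an arbitrary sparse vector, although only $n_0$ numbers are unknown. We therefore treat everything after the first layer as one map, and look only at its Jacobian at the true signal. In the worst case, a Jacobian says nothing about distant points. We show that after a small perturbation of the first layer it controls all of them.

\paragraph{Main contributions:} Our main result, Theorem~\ref{thm:main}, is a lower bound on the distance between two generated signals. It holds for all pairs of latent vectors simultaneously, and it assumes nothing about the layers after the first: no randomness, sparsity, expansion or bound on their norms. It yields uniqueness among all latent vectors (Corollary~\ref{cor:unique}) and an error bound at every noise level (Corollary~\ref{cor:noise}). Theorem~\ref{thm:tight} shows that its rank thresholds are exact and that its dependence on depth is nearly optimal. Finally, Theorem~\ref{thm:spark} treats unperturbed weights. It contains the uniqueness theorem of \cite{ase} as a special case, and shows that the perturbation in Theorem~\ref{thm:main} cannot be omitted. Our guarantees apply to any algorithm that fits the data; we do not provide an efficient algorithm for doing so.

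\subsection{Related Work}

\paragraph{Networks with Gaussian weights:} Gradient methods provably invert expansive Gaussian networks \cite{hand,daskalakis}, and Cocola \cite{cocola} extended this to networks with contracting layers. The injectivity threshold of one Gaussian layer was predicted in \cite{maillard} and characterized in \cite{xie}. For deep Gaussian networks, Stojnic \cite{stojnic} uses $n_0$ and $2n_0$ active neurons as criteria for weak and strong injectivity, under a non-degeneracy assumption. In these works every layer is random.

\paragraph{Layer-wise inversion:} Lei et al.\ \cite{lei} invert a network one layer at a time. Puthawala et al.\ \cite{puthawala} characterize injective $\relu$ layers and study the stability of their inverses. The analysis of \cite{ase}, which is our starting point, adds sparsity to this approach. Guarantees obtained by composing layers require each hidden vector to be recoverable from the next, whereas ours allows a layer to discard most of its input.

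\paragraph{Generic rank criteria:} The thresholds $n_0+1$ and $2n_0$ are familiar from dimension counting. In homomorphic sensing, Tsakiris and Peng \cite{tsakiris,peng} recover a point of a generic $n_0$-dimensional subspace from its image under an unknown member of a finite family of linear maps. They assume that all the maps have at least these ranks, together with a condition on each pair. Their noise guarantee is local, with a radius that depends on the instance. Alberti, Sanna and Santacesaria \cite{alberti} give a general rank criterion for uniqueness from random experiments, and qualitative stability for $C^2$ models. They leave open a bound on the stability constant in terms of singular values. Our almost-everywhere uniqueness statement is of the same type as these results. The new element is the explicit, global and uniform constant for $\relu$ generators. Our perturbation model is that of smoothed analysis \cite{spielman}.

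\section{The Generative Model}

\subsection{Notations}
We write $\W^{\cS}$ for the rows of $\W$ indexed by $\cS$, and $\sigma_p(\W)$ for its $p$th largest singular value. The vectors $\e_j$ form the standard basis, and $\R\z$ is the span of $\z$. The size of a smallest dependent set of columns of $\W$ is $\spark(\W)$, which is $\infty$ if there is no such set. Following \cite{ase},
\[
\subspark(\W,s)=\min_{|\cS|=s}\spark(\W^{\cS}),\qquad
\subrank(\W,s)=\min_{|\cS|=s}\rank(\W^{\cS}).
\]

\subsection{Problem Statement}
We work with the model of \cite{ase}:
\begin{equation}\label{eq:model}
\begin{gathered}
\x_1=\relu(\W_0\z),\qquad \x_{i+1}=\relu(\W_i\x_i)\quad(1\le i<L),\\
\Phi(\z)=\W_L\x_L,\qquad G(\z)=\phi(\Phi(\z)),
\end{gathered}
\end{equation}
where $\x_i\in\R^{n_i}$ and $\phi$ is injective. Let $\cS_i$ be the support of $\x_i$, let $s_i=|\cS_i|$, and let $\bb{P}_i$ be the diagonal $0/1$ matrix that keeps the coordinates in $\cS_i$. The maps $G$ and $\Phi$ have the same level sets, so our task is to bound $\norm{\Phi(\z)-\Phi(\z')}_2$ from below. Note that $\Phi(c\z)=c\,\Phi(\z)$ for $c\ge0$.

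\section{Invertibility and Uniqueness}

We need two quantities: one that describes the network at a signal, and one that measures how far apart two latent vectors are.

\begin{definition}[Transfer Matrix]
The transfer matrix at $\z$ and its rank are
\[
\A(\z)=\W_L\bb{P}_L\W_{L-1}\bb{P}_{L-1}\cdots\W_1\bb{P}_1\in\R^{n\times n_1},\qquad r(\z)=\rank\A(\z).
\]
\end{definition}

We always have $\Phi(\z)=\A(\z)\W_0\z$. If no pre-activation vanishes, $\A(\z)$ is the Jacobian of $\Phi$ with respect to the first pre-activations. Unlike a spark, its rank and singular values are easy to compute.

\begin{definition}[Separation]
Set $\Delta(\z,\z')=\norm{\z}_2$ if $\z'=c\z$ for some $c\le0$, and $\Delta(\z,\z')=\dist(\z,\R\z')$ otherwise.
\end{definition}

The next theorem, proved in Appendix~\ref{app:main}, concerns the latent vectors in a fixed subspace $V$. The two cases of interest are the line through a given signal, and the whole space.

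\begin{theorem}[Uniqueness and Stability]\label{thm:main}
Fix arbitrary matrices $\W_1,\dots,\W_L$, a matrix $\bar\W_0$ with entries in $[-1,1]$, a subspace $V\subseteq\R^{n_0}$ of dimension $k\ge1$, and an integer $p$ with
\[
n_0+k\le p\le\min\{n_1,\dots,n_L,n\}.
\]
For $0<\tau\le1/2$ and $0<\delta<1$, define
\[
\Lambda=\prod_{i=1}^L\frac{87\,n_i}{p},\qquad
\theta=\frac{p+n_0+k}{p-n_0-k+1},\qquad
\gamma=\delta^{\frac{1}{p-n_0-k+1}}\left(\frac{\tau}{28\,(n_0n_1)^3\Lambda}\right)^{\theta}.
\]
Let $\W_0$ be obtained by adding independent noise, uniform on $[-\tau,\tau]$, to the entries of $\bar\W_0$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{\Phi(\z)-\Phi(\z')}_2\ \ge\ \gamma\,\sigma_p(\A(\z))\,\Delta(\z,\z')
\qquad\text{for all }\z\in V,\ \z'\in\R^{n_0}.
\end{equation}
The same holds if each entry of $\W_0$ is then rounded, with error at most $\gamma/\sqrt p$.
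\end{theorem}

The bound on $\bar\W_0$ is only a choice of scale. Nothing is assumed at the competitor $\z'$: its hidden layers may be dense, and its transfer matrix may be degenerate or huge. For $V=\R^{n_0}$ we have $\theta<3$ once $p\ge4n_0$, and $\theta\to1$ as $p/n_0\to\infty$. In this range, $1/\gamma$ is polynomial in the widths and in $1/\tau$ for a fixed depth. If $p$ is also proportional to the widths, each layer costs only a constant factor. The last sentence of the theorem covers weights stored with $O(\log(p/\gamma))$ bits, about which an almost-everywhere statement says nothing.

Letting $\delta\to0$ gives the following counterpart of Theorem~1 and Corollary~1 of \cite{ase}. Its proof is in Appendix~\ref{app:cor}.

\begin{corollary}[Uniqueness Without Expansion]\label{cor:unique}
For every $\W_1,\dots,\W_L$ and almost every $\W_0$, the vector $\z^*$ is the only solution in $\R^{n_0}$ of $G(\z)=G(\z^*)$
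\begin{enumerate}[label=(\roman*)]
\item for almost every $\z^*$ with $r(\z^*)\ge n_0+1$, and
\item for every $\z^*$ with $r(\z^*)\ge2n_0$.
\end{enumerate}
Moreover, $r(\z^*)=s_1$ whenever $s_L<\spark(\W_L)$ and $s_i<\subspark(\W_i,s_{i+1})$ for $1\le i<L$. For almost every $\W_1,\dots,\W_L$, we have $r(\z^*)=\min\{s_1,\dots,s_L,n\}$ for all $\z^*$.
\end{corollary}

The factor $1/2$ in the spark conditions of \cite{ase} thus disappears, and so does the restriction to sparse solutions. Even the relaxed spark conditions are only one way to obtain a large rank. For random weights and a given signal, the doubling conditions reduce to $s_i\ge n_0+1$ for all $i$ and $n\ge n_0+1$, at any depth.

\section{Recovery Guarantees}

We turn to corrupted signals. The next bound, also proved in Appendix~\ref{app:cor}, applies to any estimate that fits the data to within the noise level. This includes any minimizer of \eqref{eq:inverse} over a set that contains $\z^*$.

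\begin{corollary}[Noisy Inversion]\label{cor:noise}
Suppose that \eqref{eq:main} holds and that $\phi^{-1}$ is $\ell$-Lipschitz. Let $\z^*\in V$ satisfy $\beta=\gamma\,\sigma_p(\A(\z^*))>0$. If $\norm{G(\z^*)-\y}_2\le\epsilon$ and $\norm{G(\hz)-\y}_2\le\epsilon$, then
\[
\dist(\z^*,\R\hz)\le\frac{2\ell\epsilon}{\beta}.
\]
If in addition $\Phi$ is $K$-Lipschitz and $\norm{\hz}_2\le2\norm{\z^*}_2$, then
\[
\norm{\hz-\z^*}_2\le\frac{22K\ell\epsilon}{\beta^2}.
\]
\end{corollary}

No coherence condition is needed, and the noise may be adversarial and of any size. Since $\W_L$ is arbitrary, inpainting with a fixed mask and an entrywise $\phi$ is covered by deleting rows of $\W_L$. In contrast, Theorem~2 of \cite{ase} needs a coherence bound in every layer, but comes with an efficient pursuit.

\section{Tightness of the Guarantees}

\subsection{Rank and Depth}

The following examples, constructed in Appendix~\ref{app:tight}, persist when the first layer is perturbed.

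\begin{theorem}[Tightness]\label{thm:tight}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every subspace $V\subseteq\R^{n_0}$ of dimension $k\ge1$, there are a matrix $\W_1$ (with $L=1$) and a non-empty open set of matrices $\W_0$, for each of which some $\z\in V$ with $r(\z)=n_0+k-1$ satisfies $G(\z)=G(\z')$ for some $\z'\ne\z$.
\item Let $n_0\ge2$, $n=n_1=p+1$, and $n_i=ph_i+1$ for positive integers $h_2,\dots,h_L$. There are weights $\bar\W_0,\W_1,\dots,\W_L$ such that, for $0<\tau\le1/10$, almost surely \eqref{eq:main} fails at $\z=\e_1$ for every constant $\gamma>2\sqrt p/(h_2\cdots h_L)$.
\end{enumerate}
\end{theorem}

By part (a), neither $n_0+1$ nor $2n_0$ can be lowered. By part (b), layer $i$ can cost a factor $h_i$, while Theorem~\ref{thm:main} charges it at most $(174\,h_i)^{\theta}$.

\subsection{Unperturbed Weights}

Finally, we ask what holds for every choice of weights. The answer resembles the way in which the rank of a set of jointly sparse vectors relaxes the spark condition \cite{chen,davies}. The proof is in Appendix~\ref{app:spark}.

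\begin{theorem}[Uniqueness for All Weights]\label{thm:spark}
Fix any weights and an integer $0\le t<n_0$. Call $\z$ $t$-admissible if
\begin{enumerate}[label=(\roman*)]
\item $2s_L<\spark(\W_L)+t$,
\item $2s_i<\subspark(\W_i,s_{i+1})+t$ for $1\le i<L$,
\item $\subrank(\W_0,s_1)=n_0$.
\end{enumerate}
Then the pairs of distinct $t$-admissible vectors with $G(\z)=G(\z')$ lie in finitely many subspaces of $\R^{2n_0}$ of dimension at most $t$.

For every $t$, this becomes false if equality is allowed in (i). Furthermore, there are networks with $G(-\z)=G(\z)$ for all $\z$ that have a non-empty open set of $0$-admissible vectors, on which $r(\z)$ is arbitrarily large.
\end{theorem}

For $t=0$ no such pair exists, which is Theorem~1 of \cite{ase}. For $t=n_0-1$, each layer may have about $n_0/2$ more active neurons, and almost every admissible vector is still the only admissible solution. The last example shows that, for all weights, neither the conditions of \cite{ase} nor a large rank can give uniqueness in $\R^{n_0}$.

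\section{Conclusions}

After a small perturbation of its first layer, a $\relu$ generator need not expand in order to be stably invertible. One singular value at the true signal bounds its distance from all competitors, at the optimal rank and with a nearly optimal loss per layer. We have not optimized the constants, which are too conservative for numerical certification. It remains open which further assumptions on trained weights would allow efficient inversion at these ranks.

\appendix

\section{Theorem \ref{thm:main}: Proof}\label{app:main}

We show that a violation of \eqref{eq:main} makes $\W_0$ nearly orthogonal to a $p$-dimensional subspace from a fixed family. Passing to subspaces removes all dependence on the norms of the later layers and on the distance between $\z$ and $\z'$. We then discretize the family. A union bound over all activation patterns would be too costly, so we expose all but $p$ entries of $\W_0$ and count only the patterns that remain possible. Both counts use the following form of Warren's theorem.

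\begin{lemma}[Sign Patterns \cite{warren,goldberg}]\label{lem:warren}
A list of $m$ real polynomials of degree at most $D\ge1$ in $v\le m$ variables takes at most $(8eDm/v)^v$ sign vectors in $\{-1,0,1\}^m$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $N=n_0n_1$, $q=n_0+k-1$ and $v=p+q+1$, so that $1\le q<p\le N$ and $v\le2p$. Let $\w\in\R^N$ list the entries of $\W_0$, after rounding if there is any. Since $\gamma\le\tau\le1/2$, we have $\norm{\w}_2\le2\sqrt N$. Let $\mathcal A$ be the finite set of products $\W_L\bb{P}_L\cdots\W_1\bb{P}_1$ over all choices of supports. It does not depend on $\W_0$.

\medskip\noindent\emph{Step 1: Reduction to projections.}
For each $\A\in\mathcal A$, fix a matrix $\bb{U}_{\A}\in\R^{n\times p}$ of $p$ leading orthonormal left singular vectors. For $\A,\B\in\mathcal A$ and $(\z,\z')\in V\times\R^{n_0}$, let $\F\in\R^{p\times N}$ be the matrix of the linear map
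\[
\bb{X}\in\R^{n_1\times n_0}\ \longmapsto\ \bb{U}_{\A}^T(\A\bb{X}\z-\B\bb{X}\z').
\]
When $\rank\F=p$, let $\Q=\F^T(\F\F^T)^{-1}\F$ be the projection onto its row space. Let $\mathcal Q_{\A,\B}$ be the set of projections obtained in this way as $(\z,\z')$ varies. This set is deterministic.

Now take $\A=\A(\z)$ and $\B=\A(\z')$. For a unit vector $\bb{u}\in\R^p$, put $\bb{a}=\A^T\bb{U}_{\A}\bb{u}$ and $\bb{b}=\B^T\bb{U}_{\A}\bb{u}$. Then
\[
\norm{\F^T\bb{u}}_2^2=\sum_{j=1}^{n_1}\norm{a_j\z-b_j\z'}_2^2\ \ge\ \norm{\bb{a}}_2^2\,\Delta(\z,\z')^2 .
\]
Indeed, the $j$th term is always at least $a_j^2\dist(\z,\R\z')^2$. If $\z'=c\z$ with $c\le0$, no first-layer neuron is active at both points, so $a_jb_j=0$ and the term is at least $a_j^2\norm{\z}_2^2$. As $\norm{\bb{a}}_2\ge\sigma_p(\A)$, we obtain $\sigma_p(\F)\ge\sigma_p(\A)\Delta(\z,\z')$.

If $(\z,\z')$ violates \eqref{eq:main}, this lower bound is positive, so $\Q$ is defined, and
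\[
\sigma_p(\F)\norm{\Q\w}_2\le\norm{\F\w}_2\le\norm{\Phi(\z)-\Phi(\z')}_2<\gamma\,\sigma_p(\F).
\]
Hence a violation gives
\begin{equation}\label{eq:bad}
\norm{\Q\w}_2<\gamma\quad\text{for some }\Q\in\mathcal Q_{\A(\z),\A(\z')}.
\end{equation}

\medskip\noindent\emph{Step 2: A net for the projections.}
We claim that each $\mathcal Q_{\A,\B}$ has a subset $\mathcal N_{\A,\B}$ with
\begin{equation}\label{eq:net}
|\mathcal N_{\A,\B}|\le\left(261N^{9/2}/\gamma\right)^q
\end{equation}
that approximates every member to within $\gamma/(2\sqrt N)$ in operator norm. This is an entropy bound of the kind studied in \cite{yomdin}; we prove it directly.

The matrix $\F$ is linear in $(\z,\z')\in V\times\R^{n_0}\cong\R^{q+1}$, so $\Q$ is unchanged when this pair is multiplied by a non-zero scalar. Consider first the pairs whose first coordinate is non-zero, and scale it to $1$. By Cramer's rule, the entries of $\Q$ are ratios $f_{ab}/f$ of polynomials of degree at most $2p$ in the other $q$ coordinates, with $f=\det(\F\F^T)>0$. These entries lie in $[-1,1]$.

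Set $\eta=\gamma/(2N^{3/2})$, and consider the polynomials
\[
f_{ab}-cf,\qquad 1\le a,b\le N,\quad c\in\eta\mathbb Z\cap[-1,1].
\]
Their number is at least $N^2\ge q$ and at most $3N^2/\eta=6N^{7/2}/\gamma$. If two points with $f>0$ have the same sign vector, their projections differ by at most $\eta$ in each entry, and hence by at most $N\eta=\gamma/(2\sqrt N)$ in norm. Choose one projection for each sign vector that occurs with $f>0$. By Lemma~\ref{lem:warren}, we have chosen at most $(96e\,pN^{7/2}/(q\gamma))^q$ projections, which gives \eqref{eq:net}. The pairs with first coordinate zero are covered as well, because $\Q$ is continuous on the open set where $\rank\F=p$, and a finite union of closed balls is closed.

Write each $\Q'\in\mathcal N_{\A,\B}$ as $\bb{R}^T\bb{R}$, where $\bb{R}\in\R^{p\times N}$ has orthonormal rows. Denote by $\bb{R}_I$ its columns in $I$. The Cauchy--Binet formula gives $\sum_{|I|=p}\det(\bb{R}_I)^2=1$, so we can assign to $\Q'$ a set $I=I(\Q')$ of size $p$ with
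\begin{equation}\label{eq:det}
|\det\bb{R}_I|\ge N^{-p/2}.
\end{equation}
All these choices are made before $\W_0$ is drawn.

\medskip\noindent\emph{Step 3: Counting patterns on a slice.}
Fix a set $I$ of $p$ coordinates, and condition on the other entries $\w_{I^c}$. Call $(\A,\B)$ \emph{$I$-reachable} if it equals $(\A(\z),\A(\z'))$ for some value of $(\w_I,\z,\z')\in\R^p\times V\times\R^{n_0}\cong\R^v$.

We count these pairs layer by layer, as in \cite{bartlett}. Once the supports of layers $1,\dots,i-1$ are prescribed at both points, the $2n_i$ pre-activations of layer $i$ are polynomials of degree at most $2$ in the $v$ variables. Since $v\le2p\le2n_i$, Lemma~\ref{lem:warren} leaves at most $(32e\,n_i/v)^v\le(87n_i/p)^v$ choices for the two supports of layer $i$. There are therefore at most $\Lambda^v$ $I$-reachable pairs, and the list of them depends only on $I$ and $\w_{I^c}$.

\medskip\noindent\emph{Step 4: The union bound.}
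Let $E_I$ be the event that $\norm{\Q'\w}_2\le2\gamma$ for some $I$-reachable pair $(\A,\B)$ and some $\Q'\in\mathcal N_{\A,\B}$ with $I(\Q')=I$. A pair that occurs for the actual $\W_0$ is $I$-reachable for every $I$. Thus \eqref{eq:bad}, Step~2 and $\norm{\w}_2\le2\sqrt N$ show that a violation of \eqref{eq:main} implies one of the events $E_I$.

Condition on $\w_{I^c}$, and fix $\Q'=\bb{R}^T\bb{R}$ with $I(\Q')=I$. Let $\tilde\w_I$ be the entries in $I$ before rounding. This vector is uniform on a cube of side $2\tau$, and $\norm{\tilde\w_I-\w_I}_2\le\gamma$. The inequality $\norm{\Q'\w}_2\le2\gamma$ therefore implies
\[
\norm{\bb{R}_I\tilde\w_I+\bb{R}_{I^c}\w_{I^c}}_2\le3\gamma .
\]
This confines $\tilde\w_I$ to a set of volume at most $(6\gamma)^p/|\det\bb{R}_I|$. By \eqref{eq:det}, its conditional probability is at most $(3\sqrt N\gamma/\tau)^p$. We sum over the nets, the reachable pairs and the at most $N^p$ sets $I$. The probability of a violation is at most
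\[
N^p\Lambda^v\left(\frac{261N^{9/2}}{\gamma}\right)^{q}\left(\frac{3\sqrt N\gamma}{\tau}\right)^{p}
\le\left(\frac{28N^3\Lambda}{\tau}\right)^{v}\gamma^{p-q}=\delta .
\]
Here we used $(261N^{9/2})^q(3N^{3/2})^p=(783N^6)^q(3N^{3/2})^{p-q}\le(28N^3)^{p+q}$.
\end{proof}

\section{Corollaries \ref{cor:unique} and \ref{cor:noise}: Proofs}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:unique}]
Fix $V$ of dimension $k$, and let $p=n_0+k$. We may assume $p\le\min\{n_1,\dots,n_L,n\}$, since otherwise no transfer matrix has rank $p$ or more. Apply Theorem~\ref{thm:main} with $\bar\W_0=\bb{0}$ and $\tau=1/2$, and let $\delta\to0$. For almost every $\W_0$ in a cube around the origin, \eqref{eq:main} holds with some $\gamma>0$. This property is invariant under positive scaling of $\W_0$, so it holds for almost every $\W_0$.

For such a matrix, let $\z^*\in V$ have $r(\z^*)\ge p$, which forces $\z^*\ne\bb{0}$. If $G(\z')=G(\z^*)$, then $\Delta(\z^*,\z')=0$, so $\z'=c\z^*$ with $c>0$. Applying \eqref{eq:main} to $(\z^*,\bb{0})$ gives $\Phi(\z^*)\ne\bb{0}$, and homogeneity yields $c=1$. The choice $V=\R^{n_0}$ proves (ii). The choice $V=\R\z^*$ and Fubini's theorem prove (i); the sets involved are semialgebraic, hence measurable.

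Up to zero columns, $\A(\z^*)$ is the product of the submatrices $\W_i[\cS_{i+1},\cS_i]$ for $1\le i\le L$, where $\cS_{L+1}=\{1,\dots,n\}$. Under the spark conditions each factor is injective, so the rank is $s_1$. In general the rank is at most $\min\{s_1,\dots,s_L,n\}$, with equality when every factor is a rectangular identity matrix. Some minor of that order is therefore a non-zero polynomial in the weights. As there are finitely many supports, the last claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Let $\rho=\norm{\Phi(\hz)-\Phi(\z^*)}_2\le2\ell\epsilon$. By \eqref{eq:main}, $\dist(\z^*,\R\hz)\le\Delta(\z^*,\hz)\le\rho/\beta$, which is the first bound.

For the second, write $\hz=c\z^*+\bb{h}$ with $\bb{h}\perp\z^*$. Since $\norm{\hz}_2\le2\norm{\z^*}_2$, we have $|c|\le2$ and $\norm{\bb{h}}_2\le2\dist(\z^*,\R\hz)\le2\rho/\beta$. Applying \eqref{eq:main} to $(\z^*,\bb{0})$ gives $\norm{\Phi(\z^*)}_2\ge\beta\norm{\z^*}_2$, and in particular $\beta\le K$. Using this and homogeneity when $c>0$, and \eqref{eq:main} when $-2\le c\le0$, we get
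\[
\frac{\beta}{3}\,|c-1|\norm{\z^*}_2\le\norm{\Phi(c\z^*)-\Phi(\z^*)}_2\le\rho+K\norm{\bb{h}}_2 .
\]
Therefore $\norm{\hz-\z^*}_2\le5\rho/\beta+6K\rho/\beta^2\le11K\rho/\beta^2$.
\end{proof}

\section{Theorem \ref{thm:tight}: Proof}\label{app:tight}

\begin{proof}
(a) After a change of basis, $V$ is spanned by $\e_1,\dots,\e_k$. Let $q=n_0+k-1$ and $\W_1=[\bb{I}_q,\bb{I}_q]$, and let $\W_0$ stack two matrices $\bb{X},\bb{Y}\in\R^{q\times n_0}$. Choose them so that $\bb{X}\e_1=\bb{1}=-\bb{Y}\e_1$ and the $q\times q$ matrix $[\bb{X}\e_2,\dots,\bb{X}\e_k,\bb{Y}]$ is invertible.

The system $\bb{X}\z=\bb{Y}\z'$, with $\z\in V$ and $z_1=1$, is square and non-singular, and its solution is $(\e_1,-\e_1)$. For all nearby $\bb{X},\bb{Y}$ it has a nearby solution $(\z,\z')$. Exactly the first $q$ neurons are active at $\z$, and exactly the last $q$ at $\z'$. Hence $r(\z)=q$ and $\Phi(\z)=\bb{X}\z=\bb{Y}\z'=\Phi(\z')$.

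(b) We use a bias-free form of the folding construction of \cite{montufar}. Let $\bar\W_0$ have one row $\e_1^T$ and $p$ rows $\e_1^T/2$, and denote the first-layer outputs by $(u_0,u_1,\dots,u_p)$. The later layers update a state $(a,y_1,\dots,y_p)$, which initially equals this vector. Layer $i$ consists of the neurons $\relu(a)$ and $\relu(y_j-la/h_i)$, for $1\le j\le p$ and $0\le l<h_i$. The next state is a linear function of them:
\[
a^+=\frac{\relu(a)}{h_i},\qquad
y_j^+=\relu(y_j)+2\sum_{l=1}^{h_i-1}(-1)^l\relu\Big(y_j-\frac{la}{h_i}\Big).
\]
On $[0,a]$, the map $y_j\mapsto y_j^+$ has slopes $\pm1$ and range $[0,a^+]$. Let $H=h_2\cdots h_L$, and let $\Phi$ be the vector $(Ha,y_1,\dots,y_p)$ formed from the final state. Whenever $0\le u_j\le u_0$ for all $j$, its first coordinate is $u_0$ and the others lie in $[0,u_0/H]$.

For $\tau\le1/10$, the inequalities $0<u_j<u_0$ hold at both $\e_1$ and $\e_1+\e_2$. Take $\z=\e_1$, and let $\z'$ be the positive multiple of $\e_1+\e_2$ with the same value of $u_0\le1.1$. Then
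\[
\norm{\Phi(\z)-\Phi(\z')}_2\le1.1\sqrt p/H,\qquad\Delta(\z,\z')=1/\sqrt2 .
\]
Almost surely all the ratios $u_j/u_0$ at $\z$ are irrational, so no pre-activation vanishes there. Then $\A(\z)$ contains a $p\times p$ diagonal submatrix with diagonal entries $\pm1$, and $\sigma_p(\A(\z))\ge1$. Thus \eqref{eq:main} forces $\gamma\le1.1\sqrt{2p}/H\le2\sqrt p/H$.
\end{proof}

\section{Theorem \ref{thm:spark}: Proof}\label{app:spark}

\begin{proof}
For a $t$-admissible $\z$, write $\x_i=\M_i\z$ with $\M_i=\bb{P}_i\W_{i-1}\cdots\bb{P}_1\W_0$. Put $\kappa_i=\spark(\W_i^{\cS_{i+1}})$, where $\cS_{L+1}=\{1,\dots,n\}$. Conditions (i) and (ii) give $2s_i<\kappa_i+t$.

Every $\M_i$ is injective. For $i=1$ this follows from (iii). If $\M_i$ is injective and $i<L$, then $s_i\ge n_0>t$, so $s_i<2s_i-t<\kappa_i$. The columns of $\W_i^{\cS_{i+1}}$ in $\cS_i$ are thus independent, and $\M_{i+1}$ is injective.

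Let $\z\ne\z'$ be $t$-admissible with $G(\z)=G(\z')$, and mark the quantities of $\z'$ with primes. We have $\x_1\ne\x_1'$, since otherwise $\M_1=\M_1'$ and $\z=\z'$. Let $i$ be the last layer with $\x_i\ne\x_i'$. Then $\cS_{i+1}=\cS_{i+1}'$, so $\kappa_i=\kappa_i'$, and $(\z,\z')$ belongs to the subspace
\[
U=\{(\bb{u},\bb{u}'):\ \W_i^{\cS_{i+1}}(\M_i\bb{u}-\M_i'\bb{u}')=\bb{0}\}.
\]
Only finitely many such subspaces arise.

Consider the map $(\bb{u},\bb{u}')\mapsto\M_i\bb{u}-\M_i'\bb{u}'$ on $U$. Its image consists of null vectors of $\W_i^{\cS_{i+1}}$ supported on $T=\cS_i\cup\cS_i'$, and contains $\x_i-\x_i'\ne\bb{0}$. Hence $\kappa_i\le|T|$, the columns in $T$ have rank at least $\kappa_i-1$, and the image has dimension at most $|T|-\kappa_i+1$. The kernel is mapped injectively by $(\bb{u},\bb{u}')\mapsto\M_i\bb{u}$ into the vectors supported on $\cS_i\cap\cS_i'$. Consequently
\[
\dim U\le|T|-\kappa_i+1+|\cS_i\cap\cS_i'|=s_i+s_i'-\kappa_i+1\le t,
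\]
because both $2s_i$ and $2s_i'$ are at most $\kappa_i+t-1$.

For the examples, take $L=1$, $s\ge n_0$ and $n_1\ge2s$. Let row $j$ of $\W_0$ be $\pm(1,j,\dots,j^{n_0-1})$, with the plus sign exactly when $j\le s$. Any $n_0$ of these rows are independent. Let $E$ be the span of $\e_1,\dots,\e_{t+1}$, and choose $\W_1$ with kernel $\W_0E$. Up to signs, its null vectors list the values at $1,\dots,n_1$ of the polynomials of degree at most $t$, so $\spark(\W_1)=n_1-t$. For $\z\in E$,
\[
\Phi(\z)-\Phi(-\z)=\W_1\big(\relu(\W_0\z)-\relu(-\W_0\z)\big)=\W_1\W_0\z=\bb{0}.
\]

If $n_1=2s$ and $\z\in E$ is near $\e_1$, both $\z$ and $-\z$ have $s$ active neurons. They satisfy (iii), and (i) with equality. The pairs $(\z,-\z)$ fill an open subset of a subspace of dimension $t+1$, so the conclusion fails.

Finally, take $t=n_0-1$ and $n_1=2s+n_0$ in the construction. Then $E=\R^{n_0}$, so $G$ is even, and $\spark(\W_1)=2s+1$. Every $\z$ near $\e_1$ is $0$-admissible and has $r(\z)=s$, which is arbitrarily large.
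\end{proof}

\end{document}
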